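\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\X{\mathcal{X}}
\def\1{\mathbf{1}}
\def\a{\alpha}
\def\eps{\varepsilon}

\begin{document}

\title{Sharp bandwidth thresholds for kernel quantile forecasts from censored functional ergodic data with exponentially small balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel conditional quantile estimator for randomly censored functional ergodic data is analysed at a fixed curve, but a forecast evaluates it at the next curve of the series. We determine when the forecast is consistent. The kernel is positive at the edge of its support. The conditional small-ball probabilities are asymptotically proportional to $\phi(h)=\exp(-h^{-\kappa})$ at every curve, with non-random bounds on the factor and the remainder. Let $k_n$ be $n\phi(h)$ for a bandwidth $h$, or a prescribed number of nearest neighbours. The forecast is consistent in probability for all such models if and only if $k_n/(\log n)^\gamma\to\infty$. For curves in $L^p$, $1<p<\infty$, the exponent is $\gamma=r(1+\kappa)/(r+\kappa)$ with $r=\max(p,2)$. For the supremum norm it is $1+\kappa$. Since $\gamma>1$, the usual condition $k_n/\log n\to\infty$ is not sufficient. If $k_n=o((\log n)^\gamma)$, the coverage of a nominal $90\%$ prediction interval can fall below $51\%$ along a subsequence. Moreover, no deterministic bandwidth gives a rate of convergence that holds for all these models.
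\end{abstract}

\section{Introduction}

Many time series are recorded as sequences of curves, such as daily temperature or load profiles. Nonparametric methods predict a response from such a curve by using the past curves that lie within a distance $h$ of it; see \citet{FV}. Their behaviour is governed by the order $\phi(h)$ of the probability of a ball of radius $h$. This order is a power of $h$ for vectors with a density. The standard example for infinite-dimensional covariates is $\phi(h)=\exp(-h^{-\kappa})$.

\citet{LL10,LL11} developed this theory for stationary ergodic data. They replaced mixing by conditions on small-ball probabilities given the past. In that setting \citet{CK} studied a kernel estimator $\widehat q_{n,\a}(x)$ of the conditional quantile of a randomly censored response. Their Theorem 3.2 gives consistency, with a rate, at a fixed curve $x$ when $n\phi(h)/\log n\to\infty$. They then form prediction intervals for peak electricity demand by evaluating the estimator at future temperature curves. Corollary 1 of \citet{CLL} makes the same substitution for the conditional mode.

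A theorem at a fixed $x$ does not justify this step. The hypotheses allow $X_{n+1}$ to depend on the past responses, so the ball around $X_{n+1}$ may select an unrepresentative part of the sample. Two earlier results are close to this question. For independent data, \citet{FLTV} obtain bounds that are uniform over a set of curves whose entropy at radius $(\log n)/n$ is smaller than $n\phi(h)$. If the entropy at radius $u$ is of order $u^{-\kappa}$, this asks for a number of neighbours that grows like a power of $n$. In the other direction, \citet{GMY} show that partitioning forecasts can fail under ergodicity alone. In their example each observation determines the future, which the conditional small-ball hypothesis excludes.

In this paper we find the exact number of neighbours that the forecast needs when $\phi(h)=\exp(-h^{-\kappa})$. Under assumptions (A1)--(A5) below, it is consistent for all models if and only if this number is of larger order than $(\log n)^\gamma$, where
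\[
\gamma=\frac{2(1+\kappa)}{2+\kappa}\ \text{ in }L^p,\ 1<p\le2;\qquad
\gamma=\frac{p(1+\kappa)}{p+\kappa}\ \text{ in }L^p,\ 2\le p<\infty;\qquad
\gamma=1+\kappa\ \text{ in }C[0,1].
\]
At a fixed curve the bandwidth condition involves the space only through $\phi$. For a forecast it also involves the convexity of the norm. We show in addition that no rate carries over to the forecast, whatever the deterministic bandwidth. If $\phi$ is a power of $h$, on the contrary, every rate in probability carries over.

The upper bound describes the ball around $X_{n+1}$ by the corrections made to an on-line predictor. Such descriptions, and their use with a tangent sample, come from \citet{BPS} and \citet{RST}. Random descriptions are used by \citet{Alon}, and the role of uniform convexity is explained by \citet{SST}. We let the probability of a correction decay with the predicted distance from the ball, which avoids any logarithmic loss. The lower bound uses a rare population of curves that dominates the small balls around all other curves. This device is familiar from the failure of Lebesgue's differentiation theorem in infinite dimension \citep{Preiss,CG}.

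Section \ref{S2} defines the estimator and Section \ref{S3} states the results. Section \ref{S4} draws the consequences for prediction intervals. The theorems are proved in Section \ref{S5}, using lemmas whose proofs are in the Appendix.

\section{Notations and definitions}\label{S2}

\subsection{The censored model}

Let $\mathbb X$ be $L^p[0,1]$ with $1<p<\infty$, or $C[0,1]$. Write $d$ for its distance and $B(x,u)$ for a closed ball. Put $r=\max(p,2)$ in the first case and $r=\infty$ in the second. Every separable metric space embeds isometrically in $C[0,1]$. The $L^2$ distance between second derivatives, used by \citet{CK}, corresponds to $p=2$.

Let $(X_i,T_i)_{i\ge1}$ be stationary and ergodic with values in $E\times\R$, where $E\subset\mathbb X$ is a Borel set. The law of $X_1$ is $\mu$. The distribution function of $T_1$ given $X_1=x$ is $F(\cdot\mid x)$, and its quantile of order $\a\in(0,1)$ is $q_\a(x)$. The censoring times $C_i$ have distribution function $G=1-\bar G$. One observes $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\1\{T_i\le C_i\}$.

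Let $\F_i=\sigma(X_j,T_j:j\le i)$, with $\F_0$ trivial. Let $\G_i=\F_i\vee\sigma(X_{i+1})$ and $\X=\bigvee_i\F_i$. We write $\nu_i$ for the conditional law of $X_i$ given $\F_{i-1}$, so that $\nu_1=\mu$.

\subsection{The estimator and the forecast}

Put $\Delta_i(x)=K(d(x,X_i)/h_K)$ and $W_i(x)=\Delta_i(x)/\sum_{j\le n}\Delta_j(x)$, with $0/0=0$. The estimator of \citet{CK} is
\[
\widehat F_n(t\mid x)=\sum_{i=1}^nW_i(x)\frac{\delta_i}{\bar G_n(Y_i-)}H\Big(\frac{t-Y_i}{h_H}\Big),\qquad
\widehat q_{n,\a}(x)=\inf\{t:\widehat F_n(t\mid x)\ge\a\},
\]
where $\bar G_n$ is the Kaplan--Meier estimator of $\bar G$. The left limit only serves to avoid a division by zero at the largest observation. The \emph{forecast} is $\widehat q_{n,\a}(X_{n+1})$.

Let $\phi$ be continuous and strictly increasing, with $\phi(0)=0$. Throughout, $(k_n)$ is non-random and
\[
k_n\to\infty,\qquad k_n/n\to0,\qquad h_n=\phi^{-1}(k_n/n).
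\]
We consider a deterministic rule and a nearest-neighbour rule for the bandwidth:
\begin{itemize}
\item[(D)] $h_K=h_n$;
\item[(N)] $h_K$ is the least $u$ such that $B(x,u)$ contains at least $k_n$ of $X_1,\dots,X_n$.
\end{itemize}

\section{Assumptions and main results}\label{S3}

\subsection{Consistency of the forecast}

We use the following assumptions.
\begin{itemize}
\item[(A1)] $K$ is continuous and nonincreasing on $[0,1]$, vanishes elsewhere, and $K(1)>0$. $H$ is a continuous distribution function, and $h_H\to0$ is non-random.
\item[(A2)] For each $x\in E$ there are a constant $b(x)\ge1$, a non-random function $\eps_x(u)$ tending to $0$ as $u\to0$, and random variables $f_{i,1}(x)\in[1/b(x),b(x)]$ such that, for all $i$ and $u$,
\[
|\nu_i(B(x,u))-f_{i,1}(x)\phi(u)|\le\eps_x(u)\phi(u)\quad\text{a.s.}
\]
\item[(A3)] $F(t\mid x)$ is continuous in each variable, and $q_\a(x)$ is the only solution of $F(t\mid x)=\a$. There is $\tau$ with $\bar G(\tau)\P(T_1>\tau)>0$ and $q_\a(x)<\tau$ for all $x\in E$.
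\item[(A4)] The conditional distribution function of $T_i$ given $\G_{i-1}$ is $F(\cdot\mid X_i)$.
\item[(A5)] The $C_i$ are i.i.d.\ and independent of $\X$, and $G$ is continuous.
\end{itemize}

\noindent\emph{Comments on the assumptions.} Condition (A2) is the small-ball hypothesis of \citet{CK}, with non-random bounds on the factor and on the remainder. They also assume that $\phi(su)/\phi(u)\to\tau_0(s)$ uniformly in $s\in[0,1]$. For continuous $\phi$, uniformity makes $\tau_0$ continuous, hence positive near $1$. It therefore forces
\begin{equation}\label{doubling}
\limsup_{u\to0}\phi(2u)/\phi(u)<\infty,
\end{equation}
which is a condition of finite dimension. To admit the exponential case
\begin{equation}\label{expo}
\phi(u)=\exp(-u^{-\kappa}),\qquad\kappa>0,
\end{equation}
the convergence has to be read pointwise, with $\tau_0=\1_{\{1\}}$. This is done by \citet{FMV}; see \citet{Krebs} for ergodic data.

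We first record what happens at a fixed curve and under (\ref{doubling}).

\begin{proposition}\label{fixed}
Assume (A1)--(A5) and use rule (D).
\begin{itemize}
\item[(i)] For every $x\in E$, $\widehat q_{n,\a}(x)\to q_\a(x)$ in probability.
\item[(ii)] Suppose that (\ref{doubling}) holds. If $a_n$ is non-random and $\widehat q_{n,\a}(x)-q_\a(x)=O_\P(a_n)$ for every $x\in E$, then $\widehat q_{n,\a}(X_{n+1})-q_\a(X_{n+1})=O_\P(a_n)$.
\end{itemize}
\end{proposition}

The main results concern (\ref{expo}). Put
\[
\gamma=\frac{1+\kappa}{1+\kappa/r}>1 .
\]

\begin{theorem}\label{upper}
Assume (A1)--(A5) and (\ref{expo}), and use rule (D) or (N). If
\begin{equation}\label{thr}
k_n/(\log n)^\gamma\to\infty,
\end{equation}
then $\widehat q_{n,\a}(X_{n+1})-q_\a(X_{n+1})\to0$ in probability.
\end{theorem}

\subsection{Lower bounds}

Fix a distribution function $F_0$ carried by an open interval, on which it has a bounded, continuous and positive density. Write $q_\a=F_0^{-1}(\a)$. Fix a continuous $G$ with $G<1$ on that interval. A \emph{null model} is a model with curves in $\mathbb X$ and censoring law $G$ that satisfies (A2)--(A5) and has three further properties:
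\begin{itemize}
\item $T_i$ has law $F_0$ and is independent of $\G_{i-1}$;
\item $f_{i,1}(x)=f_1(x)\in(0,1]$ is non-random, for every $x\in E$;
\item $(X_i,T_i)$ is a stationary function of an i.i.d.\ sequence.
\end{itemize}
In a null model $q_\a(x)=q_\a$ for all $x$, so smoothing over curves causes no bias at a fixed $x$. If $F_0$ is normal, for example, and $K,H$ are as in \citet{CK}, a null model satisfies their assumptions (A1)--(A7) at every $x$, with the convergence to $\tau_0$ read pointwise.

\begin{theorem}\label{lower}
Assume (A1) and (\ref{expo}), use rule (D) or (N), and let $\a,\eps\in(0,1)$.
\begin{itemize}
\item[(i)] If (\ref{thr}) fails, there are a null model and $c>0$ such that
\[
\limsup_n\P\big(\widehat q_{n,\a}(X_{n+1})\le q_\a-c\big)\ge1-\eps .
\]
\item[(ii)] If $\liminf k_n/(\log n)^\gamma=0$, there is a null model such that
\[
\limsup_n\P\big(\widehat q_{n,\a}(X_{n+1})\le q_{1/2}\big)\ge1-\eps .
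\]
\end{itemize}
\end{theorem}

Thus (\ref{thr}) is necessary and sufficient. The next theorem shows that no rate can be added to Theorem \ref{upper}.

\begin{theorem}\label{norate}
Assume (A1) and (\ref{expo}), and use rule (D) with any $(k_n)$. For all $\a,\eps\in(0,1)$ and every positive sequence $a_n\to0$, there is a null model such that
\[
\limsup_n\P\big(|\widehat q_{n,\a}(X_{n+1})-q_\a|>a_n\big)\ge1-\eps .
\]
\end{theorem}

\begin{remark}
These are worst-case statements. The null models depend on $(k_n)$, and their curves are not Gaussian. Theorem \ref{norate} uses the fact that (A2), like the hypothesis of \citet{CK}, prescribes no rate for its remainder. We do not treat $L^1$, kernels with $K(1)=0$, or a $k_n$ chosen by cross-validation.
\end{remark}

\section{Interval prediction}\label{S4}

For $\a<1/2$ let $\mathcal I_n=[\widehat q_{n,\a}(X_{n+1}),\widehat q_{n,1-\a}(X_{n+1})]$. The intervals for peak load in \citet{CK} have this form, with $\a=0.05$.

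\begin{corollary}\label{interval}
Assume (A1) and (\ref{expo}), and use rule (D) or (N). If (\ref{thr}) holds, then $\P(T_{n+1}\in\mathcal I_n)\to1-2\a$ in every model that satisfies (A2)--(A5) at both levels $\a$ and $1-\a$. If $\liminf k_n/(\log n)^\gamma=0$, then for each $\eps>0$ there is a null model with $\liminf\P(T_{n+1}\in\mathcal I_n)\le1/2+\eps$.
\end{corollary}

For $\kappa=2$ the threshold is $(\log n)^{3/2}$ in $L^2$, $(\log n)^2$ in $L^4$ and $(\log n)^3$ in $C[0,1]$. Since $\gamma<r$, rule (N) with $(\log n)^2$ neighbours is valid in $L^2$ whatever the value of $\kappa$. With the supremum norm, no power of $\log n$ is valid for all $\kappa$.

\section{Proofs of main results}\label{S5}

We write $k=k_n$ and $h=h_n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Upper bounds}

The first lemma removes the censoring. Put
\[
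F_n(t\mid x)=\sum_{i\le n}W_i(x)\1\{T_i\le t\},\qquad
\rho_n=h_H^{1/2}+H(-h_H^{-1/2})+1-H(h_H^{-1/2}),
\]
and note that $\rho_n\to0$.

\begin{lemma}\label{cens}
Assume (A1), (A3) and (A5). Let $x$ be a fixed curve or $X_{n+1}$, and let $t_n$ be non-random with $\sup t_n<\tau$. Under either rule,
\[
F_n(t_n-\rho_n\mid x)-e_n\le\widehat F_n(t_n\mid x)\le F_n(t_n+\rho_n\mid x)+e_n,
\]
where $e_n=(\rho_n+\max_iW_i(x)^{1/2})\,O_\P(1)$. If $\max_iW_i(x)=o_\P(1)$ and $F_n(t\mid x)-F(t\mid x)=o_\P(1)$ for every $t$, then $\widehat q_{n,\a}(x)-q_\a(x)=o_\P(1)$.
\end{lemma}

The second lemma makes (A2) uniform on a set of large probability.

\begin{lemma}\label{local}
Assume (A2). For every $\eps>0$ there is $b$ with the following property. For every $\eta>0$ there are $u_0>0$ and a relatively closed $E_0\subset E$ with $\mu(E_0)\ge1-\eps$ such that, almost surely, for all $i$, all $x\in E_0$ and all $u,u'\in(0,u_0)$,
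\begin{equation}\label{unif}
\frac1b\le\frac{\nu_i(B(x,u))}{\phi(u)}\le b,\qquad
\Big|\frac{\nu_i(B(x,u))}{\phi(u)}-\frac{\nu_i(B(x,u'))}{\phi(u')}\Big|\le\eta .
\end{equation}
For $u<u_0$, the set $E_0$ has a $u$-net with at most $b/\phi(u/2)$ points.
\end{lemma}

The main step is a law of large numbers for the ball around $X_{n+1}$.

\begin{lemma}\label{lln}
Assume (A2), (A4), (\ref{expo}) and (\ref{thr}). Let $\zeta:\R\to[0,1]$ be measurable, $\bar\zeta(y)=\int\zeta\,dF(\cdot\mid y)$ and $B_n=B(X_{n+1},h)$. Then
\[
\sum_{i\le n}\1_{B_n}(X_i)\zeta(T_i)-\sum_{i\le n}\int_{B_n}\bar\zeta\,d\nu_i=o_\P(k).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{fixed}]
(i) By (A1) and (A2), $\sum_i\E[\Delta_i(x)\mid\F_{i-1}]\ge ck$ for large $n$. The martingales
\[
\sum_i\big(\Delta_i(x)-\E[\Delta_i(x)\mid\F_{i-1}]\big),\qquad\sum_i\Delta_i(x)\big(\1\{T_i\le t\}-F(t\mid X_i)\big)
\]
have variance $O(k)$. The continuity of $F(t\mid\cdot)$ and Lemma \ref{cens} give the result.

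(ii) Take $E_0$ from Lemma \ref{local}. For an open set $O$ let $O_u=\{x\in E_0:d(x,O^c)>u\}$. Let $\{x_j\}$ be a maximal subset of $O_u$ with mutual distances greater than $u$. For small $u$, (\ref{unif}) and (\ref{doubling}) give
\[
\nu_{n+1}(O_u)\le\sum_j\nu_{n+1}(B(x_j,u))\le C\sum_j\mu(B(x_j,u/2))\le C\mu(O).
\]
Let $u\to0$ and use outer regularity. This shows that $\nu_{n+1}\le C\mu$ on $E_0$. By (A5), $\nu_{n+1}$ is also the law of $X_{n+1}$ given $\F_n$ and the censoring times. Hence, for any $M_n\to\infty$, the forecast error exceeds $M_na_n$ with probability at most
\[
\eps+C\int\P\big(|\widehat q_{n,\a}(x)-q_\a(x)|>M_na_n\big)\,\mu(dx).
\]
The integral tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For $s>0$ define $h(s)$ by $n\phi(h(s))=sk$. By (\ref{expo}), $h(s)/h\to1$. Put $\bar f_n=k^{-1}\sum_{i\le n}\nu_i(B_n)$. Since $X_{n+1}$ has law $\mu$, Lemma \ref{local} gives $\log\bar f_n=O_\P(1)$ and
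\[
k^{-1}\sum_{i\le n}\nu_i\big(B(X_{n+1},h(s))\big)=s\bar f_n+o_\P(1).
\]
For the same reason, the oscillation of $F(t\mid\cdot)$ on this ball is $o_\P(1)$. Apply Lemma \ref{lln} with $sk$ in place of $k$. For $t\in\R\cup\{\infty\}$ we get
\begin{equation}\label{count}
k^{-1}\#\{i\le n:d(X_{n+1},X_i)\le h(s),\ T_i\le t\}=s\bar f_nF(t\mid X_{n+1})+o_\P(1).
\end{equation}
By monotonicity this holds uniformly for bounded $s$. So $h_K=h(s_n)$, where $s_n=1$ under (D) and $s_n=1/\bar f_n+o_\P(1)$ under (N).

Fix a small $s>0$. The curves at a distance in $(h(s),h_K]$ have $\Delta_i=K(1)+o_\P(1)$, uniformly. By (\ref{count}), the number of closer curves is $(s\bar f_n+o_\P(1))k$. Letting $s\to0$ gives
\[
k^{-1}\sum_i\Delta_i(X_{n+1})\1\{T_i\le t\}=K(1)s_n\bar f_nF(t\mid X_{n+1})+o_\P(1).
\]
Divide by the same relation for $t=\infty$ and apply Lemma \ref{cens}.
\end{proof}

\subsection{Construction of the null models}

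There will be two kinds of curves. \emph{Rough} curves are indexed by infinite words of signs and carry most of the probability. \emph{Smooth} curves are indexed by finite words and are drawn independently of the past. Almost all close neighbours of a rough curve are smooth. By choosing some late letters of its word, a rough curve decides which smooth curves near the edge of its ball fall inside.

Let $P=r$ if $r<\infty$, and $P=2$ if $r=\infty$. Choose $Q>2$ and $\theta\in(0,1/4)$ such that
\begin{equation}\label{Q}
(1-2\theta)\log2>(3/2)^{-\kappa/P}\log Q .
\end{equation}
For $j\ge1$ define $u_j$, $\lambda_j$ and $s_j$ by
\[
\phi(u_j)=Q^{-j},\qquad\lambda_j^P=\tfrac34(u_j^P-u_{j+1}^P),\qquad s_j^P=\tfrac1{20}u_{j+1}^P .
\]
Thus $u_j=(j\log Q)^{-1/\kappa}$, and $\lambda_j$ is of order $u_jj^{-1/P}$. The construction also uses two large constants $D_0$ and $\Lambda$.

\medskip\noindent\emph{Stages and heights.} Stage $l$ has a sample size $n_l$, a number $\eta_l\in(0,1)$ and integers $R_l$ and $N_l$. Its \emph{block} is $A_l=\{N_l-m_l+1,\dots,N_l\}$, where $m_l=\lfloor\theta N_l\rfloor$. When we speak of stage $l$, the quantities $h$, $k$ and $\rho_n$ are taken at $n=n_l$.

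Cut the window $((1-\eta_l)\phi(h),(1+\eta_l)\phi(h)]$ into $2R_l$ equal intervals, open on the left. Match each of the $R_l$ lower intervals with one of the $R_l$ upper ones. Cut the rest of $(0,Q^{-D_0}]$ into \emph{ordinary} intervals that accumulate only at $0$, with the ratio of their endpoints tending to $1$. Give each interval $I$ a \emph{height} in $\phi^{-1}(I)$. For ordinary and lower intervals this is the largest point of $\phi^{-1}(I)$.

A \emph{type} is either an ordinary interval or a matched pair. A pair has heights $u^-\le h<u^+$. For an ordinary type, $u^-=u^+$ is its height. The \emph{depth} of a type is the integer $D$ with $u_{D+1}<u^-\le u_D$. We require:
\begin{itemize}
\item[(S1)] Either $\eta_l$ is constant and $R_l\to\infty$, or $\eta_l\to0$ and $R_l=1$. In both cases
$n_{l-1}/k+\rho_n+h+k^{-1/2}=o(\eta_l)$.
\item[(S2)] $N_lh^\kappa\to\infty$ and $m_l\ge\Lambda\eta_lk$.
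\item[(S3)] Every pair of stage $l$ has $u^+-u^-\le c_0N_l^{-1/\kappa-1/r}$, where $c_0=c_0(\kappa,r)>0$ is fixed below.
\item[(S4)] $N_l\ge2N_{l-1}$, $u_{N_l}\le u_{N_{l-1}}/2$ and $2\phi(h)<Q^{-N_{l-1}}$.
\end{itemize}
We drop finitely many stages whenever a statement is needed that holds for large $l$. In particular the windows are disjoint and lie in $(0,Q^{-D_0}]$. The types of stage $l$ have depth at least $N_{l-1}$ and of order $h^{-\kappa}=o(N_l)$.

\medskip\noindent\emph{Atoms.} An \emph{atom} consists of a type and a word $w\in\{\pm1\}^D$, where $D$ is the depth. If the type is a pair of stage $l$, the atom also has a \emph{probe} $a\in A_l$ and a sign $\varsigma=\pm1$. The atom has probability $|I|$ if its type is the ordinary interval $I$. It has probability $|I|/m_l$ if its type is a pair of intervals of length $|I|$. The ordinary and lower intervals of depth $D$ lie in $(0,Q^{-D}]$. Therefore
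\begin{equation}\label{mass}
\text{the atoms with a given word of length $D$ have total probability at most }2Q^{-D}.
\end{equation}
All atoms together have probability at most $2\sum_{D\ge D_0}(2/Q)^D$, which is small when $D_0$ is large.

\medskip\noindent\emph{The curves.} Form the $\ell^P$-sum of the following spaces: a line with unit vector $e_w$ for each finite word $w$; the space $\ell^r(A_l)$, with basis $(f_a)$, for each stage; and a separable Hilbert space for each atom. This sum embeds isometrically in $\mathbb X$. For $L^p$, embed Hilbert spaces by Gaussian variables and, when $p>2$, put the summands on disjoint supports. For $C[0,1]$, use the Banach--Mazur theorem.

For $\omega\in\{\pm1\}^{\mathbb N}$ let $\omega|j$ denote its first $j$ letters. The rough curve with word $\omega$ is
\[
x(\omega)=\sum_{j\ge1}\lambda_je_{\omega|j}+\sum_lg_l(\omega),\qquad g_l(\omega)=\beta_l\sum_{a\in A_l}\omega_af_a .
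\]
Here $\beta_l>0$ is chosen so that $\|g_l\|^P=u_{N_l}^P/40$. Hence $\beta_l\ge cN_l^{-1/\kappa-1/r}$.

An atom with word $w$ and depth $D$ carries the smooth curves
\begin{equation}\label{smooth}
\sum_{j\le D}\lambda_je_{w|j}+s_De_w+\sum_{l:N_l\le D}g_l(w)+s'\varsigma f_a+\chi(z),\qquad0<z<1 .
\end{equation}
The term $s'\varsigma f_a$ is present only for pairs. The map $\chi$ takes values in the Hilbert space of the atom and satisfies
\[
\|\chi(z)\|=\varrho,\qquad\|\chi(z)-\chi(z')\|=\phi^{-1}\big(\min\{2|z-z'|,\phi(\varrho)\}\big).
\]
Such a map exists for every small $\varrho>0$. Indeed $(\phi^{-1})^2$ is concave near $0$, so the required inner product is a continuous, positive, convex and nonincreasing function of $|z-z'|$. It is positive definite by P\'olya's criterion.

It remains to choose $s'\in[0,s_D]$ and $\varrho$. Call (\ref{smooth}) \emph{attached} to $\omega$ if $w=\omega|D$. The $P$th power of its distance to $x(\omega)$ is then
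\begin{equation}\label{own}
\tfrac34u_{D+1}^P+s_D^P+\sum_{l'\ne l:\,N_{l'}>D}\|g_{l'}\|^P+\|s'\varsigma f_a-g_l(\omega)\|^P+\varrho^P ,
\end{equation}
where $l$ is the stage of the pair. For an ordinary type, the fourth term is absent and no stage is left out of the sum.

The fourth term depends on $a$, $\varsigma$ and $\omega$ only through $\varsigma\omega_a$. The difference between its two values is continuous in $s'$ and vanishes at $s'=0$. Since $\|g_l\|=o(s_D)$ by (S2), at $s'=s_D$ the difference equals
\[
(s_D+\beta_l)^P-(s_D-\beta_l)^P\ge Ps_D^{P-1}\beta_l .
\]
If $c_0$ is small, (S3) thus allows us to choose $s'$ so that the difference is $(u^+)^P-(u^-)^P$. The first four terms of (\ref{own}) add up to at most $(\frac34+\frac1{20}+\frac1{20}+\frac2{20})u_{D+1}^P<(u^-)^P$. So we can choose $\varrho\in(0,u_{D_0}]$ with the following effect:
\begin{equation}\label{dist}
\text{an attached curve is at distance $u^-$ from $x(\omega)$ if $\varsigma\omega_a=1$, and $u^+$ otherwise.}
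\end{equation}
For an ordinary type the distance is its height. Let $E$ be the set of all rough and smooth curves. It is $\sigma$-compact, hence Borel.

\medskip\noindent\emph{The process.} For $i\in\mathbb Z$ take the following innovations, all independent: a response $T_i$ with law $F_0$, a sequence of fair signs, and a variable $Z_i$. The variable $Z_i$ selects each atom with the probability given above, and is then the curve (\ref{smooth}) with $z$ uniform. With the remaining probability, $Z_i$ is the symbol ``rough''. Put $U_i=F_0(T_i)$.

If $Z_i$ is a curve, set $X_i=Z_i$. Otherwise set $X_i=x(\omega)$, where $\omega$ is written from left to right. Outside the blocks its letters are the fair signs of time $i$. For $a\in A_l$, look among $Z_{i-n_l},\dots,Z_{i-1}$ for curves of stage $l$ that have probe $a$ and are attached to $\omega$. Attachment depends only on letters that come before the block. If there is no such curve, put $\omega_a=1$. Otherwise let $Z_{i'}$ be the most recent one and $\varsigma$ its sign, and put
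\begin{equation}\label{rule}
\omega_a=\varsigma\ \text{ if }U_{i'}\le1/2,\qquad\omega_a=-\varsigma\ \text{ if }U_{i'}>1/2 .
\end{equation}
Finally, let the $C_i$ be i.i.d.\ with law $G$ and independent of everything else.

\begin{lemma}\label{null}
Under (S1)--(S4) this process is a null model.
\end{lemma}

\begin{lemma}\label{bias}
For each $\eps\in(0,1)$ one can choose $D_0$ and $\Lambda$, independently of the stages, so that the following holds under (S1)--(S4). If $v_l$ is non-random and stays in a compact subset of $(0,1)$, then under rule (D)
\[
\liminf_l\P\Big(\widehat F_{n_l}\big(F_0^{-1}(v_l)\mid X_{n_l+1}\big)\ge v_l+\eta_l\big(\min(v_l,1-v_l)-\eps\big)\Big)\ge1-\eps .
\]
If $\eta_l$ is constant, the same holds under rule (N).
\end{lemma}

\subsection{Lower bounds}

Put $\a_0=\min(\a,1-\a)$. We may assume that $\eps\le\a_0/2$. For $v_l=\a-\eta_l\a_0/4$, the event in Lemma \ref{bias} implies $\widehat F_{n_l}(F_0^{-1}(v_l)\mid X_{n_l+1})\ge\a$. Since $F_0$ has a bounded density, it follows that
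\begin{equation}\label{qbias}
\liminf_l\P\big(\widehat q_{n_l,\a}(X_{n_l+1})\le q_\a-c\eta_l\big)\ge1-\eps .
\end{equation}
It remains to choose the stages.

\begin{proof}[Proof of Theorem \ref{lower}]
Take the $n_l$ from a subsequence along which $k_n/(\log n)^\gamma$ tends to its lower limit $A<\infty$. Along it, $h^{-\kappa}=\log(n/k)\sim\log n$. Let $\eta_l=\eta$ and $R_l=l$. From $\phi^{-1}(s\phi(h))=(h^{-\kappa}-\log s)^{-1/\kappa}$ we get, for large $l$,
\[
u^+-u^-\le\frac2\kappa\,h^{1+\kappa}\log\frac{1+\eta}{1-\eta}.
\]
Now $(1+\kappa)/(1/\kappa+1/r)=\kappa\gamma$. Hence (S3) holds with $N_l\sim c(\eta)(\log n_l)^\gamma$, where $c(\eta)>0$ and $c(\eta)\to\infty$ as $\eta\to0$. As $\gamma>1$, (S2) holds provided that
\begin{equation}\label{feas}
\theta c(\eta)>\Lambda\eta A .
\end{equation}
Conditions (S1) and (S4) hold if $n_l$ grows fast enough.

For (i), take $\eta$ small enough for (\ref{feas}) and use (\ref{qbias}). For (ii) we have $A=0$, so every $\eta<1$ satisfies (\ref{feas}). Choose $\eta$ with $\frac12+\eta(\frac12-\eps)\ge\a$, and apply Lemma \ref{bias} with $v_l=1/2$.
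\end{proof}

\begin{proof}[Proof of Theorem \ref{norate}]
Take $R_l=1$ and $\eta_l=(a_n+\rho_n+h+k^{-1/2})^{1/2}$ at $n=n_l$. The only pair of stage $l$ has $u^-=h$, and $u^+$ may be as close to $h$ as we wish. At each stage, first choose $n_l$ large enough for (S1) and the last part of (S4). Then choose $N_l$ large enough for (S2) and the rest of (S4). Finally choose $u^+$ to satisfy (S3). The result follows from (\ref{qbias}), because $a_{n_l}=o(\eta_l)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{interval}]
Given $\G_n$ and the censoring times, the coverage is the increment of $F(\cdot\mid X_{n+1})$ over $\mathcal I_n$. This function is continuous and its law does not depend on $n$, so the first claim follows from Theorem \ref{upper}. In a null model the increment is at most $1/2$ when $\widehat q_{n,1-\a}(X_{n+1})\le q_{1/2}$. The second claim thus follows from Theorem \ref{lower}(ii).
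\end{proof}

\section*{Appendix}

\subsection*{Intermediate results for consistency}

\begin{proof}[Proof of Lemma \ref{cens}]
Condition on $\X$, which fixes the weights and the $T_i$. Put $\Gamma=-\log\bar G$, $R(t)=\#\{j\le n:Y_j\ge t\}$ and $N(t)=\#\{j\le n:Y_j\le t,\ \delta_j=0\}$. Then $M=N-\int R\,d\Gamma$ is a martingale with bracket $\int R\,d\Gamma$ \citep{Gill}, and $\bar G_n(t-)=\prod_{s<t}(1-\Delta N(s)/R(s))$.

By ergodicity and (A5), $\P(R(\tau)\ge cn)\to1$ for some $c>0$. On this event, uniformly in $t\le\tau$,
\[
-\log\bar G_n(t-)=\Gamma(t)+\int_{(-\infty,t)}\1\{R\ge cn\}R^{-1}\,dM+O(1/n).
\]
By Doob's inequality the integral is uniformly $O_\P(n^{-1/2})$. Thus $V_i=\delta_i/\bar G_n(Y_i-)$ differs from $\delta_i/\bar G(T_i)$ by $O_\P(n^{-1/2})$, uniformly over the $i$ with $T_i\le\tau$. The latter variables are conditionally independent and bounded, with mean one. Put $H_i=H((t_n-T_i)/h_H)$. Unless all the weights vanish, $\max W_i\ge1/n$. Chebyshev's inequality therefore gives
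\[
\sum_{T_i\le\tau}W_iH_i(V_i-1)=(\max W_i)^{1/2}O_\P(1).
\]
We also have $\1\{T_i\le t_n-\rho_n\}-\rho_n\le H_i\le\1\{T_i\le t_n+\rho_n\}+\rho_n$. For large $n$, the indices with $T_i>\tau$ thus contribute at most $\rho_n\sum W_iV_i$ to $\widehat F_n$. So the first claim follows once we show that $\E[V_i\mid\X]\le1$.

Let $N^i$ and $R^i$ be the processes without observation $i$, and put $J(t)=\prod_{s\le t}(1+\Delta N^i(s)/R^i(s))$. Then $V_i=\delta_iJ(T_i-)$, and $J$ is bounded and independent of $C_i$. Its compensator is at most $\int J(s-)\,d\Gamma(s)$. Gronwall's lemma gives $\E[J(t)\mid\X]\le1/\bar G(t)$. As $\E[\delta_i\mid\X]=\bar G(T_i)$, the bound follows.

For the second claim, note that the law of $x$ does not depend on $n$. Given $\eps$, (A3) provides $\eps'>0$ and a finite subset of $(-\infty,\tau)$ with the following property. With probability at least $1-\eps$, the set contains points $t_1,t_2$ within $\eps$ of $q_\a(x)$ such that $F(t_1+\eps'\mid x)<\a-\eps'$ and $F(t_2-\eps'\mid x)>\a+\eps'$. By the first claim, outside a further event of probability $o(1)$ we have $\widehat F_n(t_1\mid x)<\a<\widehat F_n(t_2\mid x)$. Since $\widehat F_n$ is nondecreasing in $t$, the result follows.
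\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Outer measure is continuous along increasing sequences of sets. So for some $b\ge2$ the set $\{x:b(x)\le b/2\}$ has outer measure above $1-\eps$. For small $u_0$, so does its subset $E_1$ on which $\eps_x(u)\le\min(\eta/2,1/b)$ for all $u<u_0$. Almost surely, (\ref{unif}) holds for rational radii and for $x$ in a countable dense subset of $E_1$. Since $\phi$ is continuous, it extends to all radii below $u_0$ and to the closure $E_0$ of $E_1$. Finally, take a maximal subset of $E_0$ with mutual distances above $u$. It is a $u$-net, and the balls of radius $u/2$ around its points are disjoint.
\end{proof}

For Lemma \ref{lln} we need to write distances in $L^p$ as linear functionals.

\begin{lemma}\label{linear}
Let $1<p<\infty$. There is a separable Banach space $\mathbb B$ in which
\begin{equation}\label{uc}
\Big\|\frac{w+w'}2\Big\|^r+c\|w-w'\|^r\le\frac{\|w\|^r+\|w'\|^r}2,
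\end{equation}
and there are measurable maps $\Phi:L^p\to\mathbb B$ and $\Psi:L^p\to\mathbb B^*$ such that, for $\|z\|\le2$ and $\|v\|\le1$,
\[
\|z+v\|^p=\|z\|^p+\langle\Phi(v),\Psi(z)\rangle,\qquad\|\Phi(v)\|\le C\|v\|,\qquad\|\Psi(z)\|\le1 .
\]
\end{lemma}

\begin{proof}
Let $m=\lceil p\rceil-1\ge1$, $\vartheta=p-m\in(0,1]$, and $f(z)=|z|^p$ for real $z$. Then $f^{(m)}(z)$ is a multiple of $|z|^\vartheta\operatorname{sign}(z)^m$. We use an integral representation of the kind introduced by \citet{Sch}: for a complex constant $c'$,
\[
f^{(m)}(z+s)-f^{(m)}(z)-f^{(m)}(s)=\operatorname{Re}\,c'\!\int_0^\infty(e^{iz\xi}-1)(e^{is\xi}-1)\xi^{-1-\vartheta}\,d\xi .
\]
To check it, write the product as $(e^{i(z+s)\xi}-1)-(e^{iz\xi}-1)-(e^{is\xi}-1)$. By scaling, $\int_0^\infty(\cos z\xi-1)\xi^{-1-\vartheta}d\xi$ is a nonzero multiple of $|z|^\vartheta$. For $\vartheta<1$, $\int_0^\infty\sin(z\xi)\xi^{-1-\vartheta}d\xi$ is a nonzero multiple of $|z|^\vartheta\operatorname{sign}z$. In the remaining case $f^{(m)}$ is linear and $c'=0$.

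The right side is a bounded real bilinear form $[a(z),a(s)]$ in the elements $a(z)=(e^{iz\xi}-1)\xi^{-(1+\vartheta)/2}$ of $\mathcal H=L^2((0,\infty);\mathbb C)$. We have $\|a(z)\|=C|z|^{\vartheta/2}$. Taylor's formula with integral remainder gives
\[
|z+v|^p=|z|^p+\sum_{j=1}^m\frac{f^{(j)}(z)}{j!}v^j+[a(z),\tilde a(v)]+|v|^p,\qquad
\tilde a(v)=\int_0^v\frac{(v-s)^{m-1}}{(m-1)!}a(s)\,ds .
\]
Here $\|\tilde a(v)\|\le C|v|^{p_0}$, with $p_0=p-\vartheta/2\in(1,p)$.

Apply this identity pointwise to $z,v\in L^p$ and integrate. Let $\Phi(v)$ be a large constant multiple of $(v,v^2,\dots,v^m,\tilde a(v),\|v\|^p)$, in the $\ell^r$-sum $\mathbb B$ of $L^p,L^{p/2},\dots,L^{p/m}$, $L^{p/p_0}(\mathcal H)$ and $\R$. H\"older's inequality gives the functional $\Psi(z)$ and its bound.

Each summand embeds isometrically in some $L^s$ with $1<s\le p$. In $L^s$, inequality (\ref{uc}) holds with exponent $\max(s,2)$, by \citet{Clarkson} for $s\ge2$ and \citet{BCL} for $s\le2$. Raise it to the power $r/\max(s,2)\ge1$, using superadditivity on the left and convexity on the right. This gives (\ref{uc}) in each summand, and hence in $\mathbb B$.
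\end{proof}

\begin{proof}[Proof of Lemma \ref{lln}]
Fix $\eps$ and take $b$ from Lemma \ref{local}. Then fix $\eta\le\frac14\min(1,1/\kappa)$ and take $E_0$. We work on the event that $x=X_{n+1}$ lies in $E_0$, which has probability at least $1-\eps$. We show that, outside an event of probability $o(1)$, the difference in the lemma is at most $Cb\eta k$ in absolute value. Neither $C$ nor $b$ depends on $\eta$, so this is enough.

\emph{Step 1: a net.} Put $p=1$ if $\mathbb X=C[0,1]$. Let $\sigma=\eta h^\kappa$ and
\[
L_x(y)=\sigma^{-1}\big((d(x,y)/h)^p-1\big).
\]
Then $\{L_x\le a\}=B(x,h^{(a)})$ with $h^{(a)}=h(1+a\sigma)^{1/p}$. By (\ref{expo}),
\begin{equation}\label{growth}
\phi(h^{(a)})\le e^{\kappa\eta a}\phi(h)\ \text{ for }a\ge0,\qquad\phi(h^{(\pm2)})/\phi(h)\to e^{\pm2\kappa\eta/p}.
\end{equation}
Let $\beta=h^{\kappa(r-1)/(r+\kappa)}$ in $L^p$, and $\beta=\sigma$ in $C[0,1]$. Let $\mathcal N$ be a $\beta h$-net of $E_0$ as in Lemma \ref{local}. Since $h^{-\kappa}\le\log n$ for large $n$, condition (\ref{thr}) gives
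\[
\log|\mathcal N|\le\log b+(\beta h/2)^{-\kappa}=O(h^{-\kappa\gamma})=o(k).
\]
Let $x_0\in\mathcal N$ be within $\beta h$ of $x$. In $C[0,1]$ we have $|L_x-L_{x_0}|\le1$. In $L^p$, Lemma \ref{linear} gives
\[
L_x(y)=L_{x_0}(y)+\langle w^*,\Psi_y\rangle\quad\text{for }y\in B(x_0,2h),
\]
where $\Psi_y=\Psi((x_0-y)/h)$ and $w^*=\sigma^{-1}\Phi((x-x_0)/h)$. Moreover $\|w^*\|^r\le C(\beta/\sigma)^r=O(h^{-\kappa\gamma})$.

\emph{Step 2: a code for the ball.} Using independent randomisation, let $(X_i',T_i')$ be independent given $\X$, each with the law of $(X_i,T_i)$ given $\F_{i-1}$. A \emph{code} consists of a point $x_0\in\mathcal N$ and one integer for each of $X_1,X_1',\dots,X_n,X_n'$.

A code drives the following predictor. It keeps a closed convex set $\mathcal C_i\subset\mathbb B$, starting from $\mathcal C_1=\mathbb B$. Let $w_i$ be the element of least norm in $\mathcal C_i$, or $0$ if the set is empty. In round $i$ it predicts
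\[
\widehat L_i(y)=L_{x_0}(y)+\langle w_i,\Psi_y\rangle\ \text{ on }B(x_0,2h),\qquad\widehat L_i(y)=+\infty\ \text{ elsewhere.}
\]
It then reads the integers of $X_i$ and $X_i'$. For each of these two points $y$ that lies in $B(x_0,2h)$ and has an integer $j\ne0$, it intersects $\mathcal C_i$ with
\[
\{w:\operatorname{sign}(j)\langle w-w_i,\Psi_y\rangle\ge|j|\}.
\]
The result is $\mathcal C_{i+1}$. In $C[0,1]$ we take $\mathbb B=\{0\}$.

The \emph{true code} uses the point $x_0$ of Step 1. It \emph{corrects} a point $y\in B(x_0,2h)$ of round $i$ when
\[
|L_x(y)-\widehat L_i(y)|>\max\{1,\widehat L_i(y)/2\}.
\]
The integer $j$ of that point is then $L_x(y)-\widehat L_i(y)$ rounded towards zero. Note that $|j|\ge1$ and $\widehat L_i(y)\le4|j|$. All other integers are zero. At an uncorrected point, writing $L=L_x(y)$ and $\widehat L=\widehat L_i(y)$, we have
\begin{equation}\label{imp}
L\le0\Rightarrow\widehat L\le1\Rightarrow L\le2,\qquad L\le-2\Rightarrow\widehat L\le-1\Rightarrow L\le0,\qquad
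e^{-\widehat L_+}\le e^{1-L_+/2}\1_{B(x,3h)}(y).
\end{equation}

Let $V$ be the sum of the $|j|$ in the true code. In $C[0,1]$, $V=0$. In $L^p$, the point $w^*$ stays in every $\mathcal C_i$. The midpoint of $w_i$ and $w_{i+1}$ lies in $\mathcal C_i$, so (\ref{uc}) gives $2c\|w_{i+1}-w_i\|^r\le\|w_{i+1}\|^r-\|w_i\|^r$. A correction $j$ in round $i$ forces $\|w_{i+1}-w_i\|\ge|j|$. Summing over $i$ gives $V\le C\|w^*\|^r=o(k)$. In particular, only $o(k)$ points are corrected.

\emph{Step 3: an inequality for all codes.} Draw a code at random, as follows. The point $x_0$ is uniform in $\mathcal N$. When a point has predicted value $a$, its integer is drawn from
\[
\pi_a(j)=\eta^2e^{-a_+}2^{-|j|-1}\quad(j\ne0),\qquad\pi_a(0)=1-\eta^2e^{-a_+}.
\]
Let $\Pi$ be the resulting probability of a code, given both samples. For a measurable $g$ with values in $[0,1]$, put
\[
\xi_i=g(\widehat L_i(X_i),T_i)-g(\widehat L_i(X_i'),T_i').
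\]
The function $\widehat L_i$ is determined before round $i$. Given everything before that round, $(X_i,T_i)$ and $(X_i',T_i')$ are i.i.d., so $\xi_i$ is conditionally symmetric. Since $\cosh s\le e^{s^2/2}$, for every real $\lambda$ we have
\[
\E\sum_{\text{codes}}\Pi\,\exp\Big(\lambda\sum\xi_i-\frac{\lambda^2}2\sum\xi_i^2\Big)\le1 .
\]
With probability at least $1-e^{-\eta^2k}$, every term of this sum is at most $e^{\eta^2k}$. This applies in particular to the true code.

For that code put $S=\sum_ie^{-\widehat L_i(X_i)_+}$ and $S'=\sum_ie^{-\widehat L_i(X_i')_+}$. A correction has $-\log\pi_a(j)\le(6+2\log(1/\eta))|j|$, while $-\log\pi_a(0)\le2\eta^2e^{-a_+}$. Hence $-\log\Pi\le2\eta^2(S+S')+o(k)$. For each fixed $g$ and $\lambda$, outside an event of probability $o(1)$, we obtain
\begin{equation}\label{key}
\lambda\sum\xi_i\le\frac{\lambda^2}2\sum\xi_i^2+2\eta^2(S+S'+k).
\end{equation}

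\emph{Step 4: conclusion.} By (\ref{unif}) and (\ref{growth}),
\[
\sum_i\int_{B(x,3h)}e^{-(L_x)_+/2}\,d\nu_i\le bk\sum_{a=0}^\infty e^{-a/2+\kappa\eta(a+1)}\le Cbk .
\]
Given $\X$, the curve $x$ is fixed and the $X_i'$ are independent. So (\ref{imp}), the bound on $V$ and Chebyshev's inequality give $S'\le Cbk$, outside an event of probability $o(1)$.

Use (\ref{key}) with $g(a,t)=e^{-a_+}$ and $\lambda=1$. It gives $S-S'\le\frac12(S+S')+\frac18(S+S'+k)$, and so $S\le Cbk$. Next use it with $g=\1\{a\le1\}\zeta(t)$ and $\lambda=\eta$, and with $g=\1\{a\le-1\}\zeta(t)$ and $\lambda=-\eta$. In both cases $\sum\xi_i^2\le e(S+S')$. Together with (\ref{imp}) this yields
\[
\sum_i\1\{L_x(X_i')\le-2\}\zeta(T_i')-Cb\eta k\le\sum_i\1_{B_n}(X_i)\zeta(T_i)\le\sum_i\1\{L_x(X_i')\le2\}\zeta(T_i')+Cb\eta k .
\]
Given $\X$, the two outer sums have variance $O(k)$. By (A4), their means differ from $\sum_i\int_{B_n}\bar\zeta\,d\nu_i$ by at most
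\[
\sum_i\nu_i\big(B(x,h^{(2)})\setminus B(x,h^{(-2)})\big)\le n\big[b\big(\phi(h^{(2)})-\phi(h^{(-2)})\big)+\eta\phi(h^{(2)})\big]\le Cb\eta k ,
\]
where we used (\ref{unif}) and (\ref{growth}). This proves the bound.
\end{proof}

\subsection*{Intermediate results for the lower bounds}

\begin{proof}[Proof of Lemma \ref{null}]
The process is a stationary function of i.i.d.\ innovations, hence ergodic. The curve $X_i$ does not involve $T_i$ or any later innovation. So only (A2) needs proof. We condition on all innovations before time $i$, which determine $\F_{i-1}$.

Let $y$ be a smooth curve. Every curve outside its atom is at distance at least $\varrho$ from $y$. By the choice of $\chi$, for small $u$ the ball $B(y,u)$ has conditional probability exactly $f_1(y)\phi(u)$, where $f_1(y)$ is the probability of the atom.

Now consider $x(\omega)$. By (\ref{dist}), the attached curves within distance $u$ have probability $\sum|I|$, where the sum is over the intervals of height at most $u$. This differs from $\phi(u)$ by at most the length of the interval containing $\phi(u)$, which is $o(\phi(u))$. We show that the other curves are negligible.

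Take a smooth curve of depth $D$ whose word first differs from $\omega$ at position $j\le D$. Compare the $P$th power of its distance to $x(\omega)$ with the value $(u^-)^P$ of (\ref{own}). The coordinates $e_w$ add
\[
\tfrac32(u_j^P-u_{D+1}^P)+(\lambda_D+s_D)^P-\lambda_D^P-s_D^P,
\]
and no other summand contributes less. Since $P\ge2$ and $u^->u_{D+1}$, the $P$th power of the distance is at least
\[
u_j^P+\tfrac12(u_j^P-u_{D+1}^P)+\lambda_Ds_D^{P-1}\ge u_j^P(1+c_1j^{-1/2}).
\]
For the last inequality, use the third term if $D\le2j$ and the second if $D>2j$. A rough curve whose word first differs from $\omega$ at position $j$ is at distance at least $(3/2)^{1/P}u_j$.

Let $j(u)$ be the least $j$ with $u_j(1+c_1j^{-1/2})^{1/P}\le u$. Let $j'(u)$ be the least $j$ with $(3/2)^{1/P}u_j\le u$. Both are of order $u^{-\kappa}$. Let $\mathcal O(\omega,u)$ consist of
\begin{itemize}
\item the smooth curves of depth at least $j(u)$ whose word begins with $\omega|(j(u)-1)$;
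\item the rough curves whose word begins with $\omega|(j'(u)-1)$.
\end{itemize}
Every curve of $B(x(\omega),u)$ is attached to $\omega$ or lies in $\mathcal O(\omega,u)$.

By (\ref{mass}), the first class has probability at most $CQ^{-j(u)}$, while $\phi(u)\ge Q^{-j(u)}e^{c\sqrt{j(u)}}$. By (S4), the blocks occupy a fraction at most $2\theta$ of every initial segment of the integers. So the second class has conditional probability at most $2^{-(1-2\theta)(j'(u)-1)}$, while $\phi(u)\ge Q^{-(3/2)^{-\kappa/P}j'(u)}$. By (\ref{Q}), both ratios to $\phi(u)$ are $O(\exp(-cu^{-\kappa/2}))$. In particular, for small $u$,
\begin{equation}\label{exc}
Q^{-j(u)}+\P\big(X_i\in\mathcal O(\omega,u)\mid\text{innovations before }i\big)\le Cu\phi(u),
\end{equation}
where $C$ depends only on $\kappa$ and $r$. Hence (A2) holds at $x(\omega)$ with $f_{i,1}=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bias}]
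Write $n=n_l$, $\eta=\eta_l$, $n'=n-n_{l-1}$ and $\xi=\Lambda^{-1/2}$. For $|s|\le1$ define $h[s]$ by $\phi(h[s])=(1+s\eta)\phi(h)$, so that $h[s]/h\to1$. Choose $D_0$ so that $X_{n+1}$ is rough with probability at least $1-\eps/2$.

Condition on $X_{n+1}=x(\omega)$ being rough, and on the letters of $\omega$ before the block $A_l$. These are functions of the innovations after time $n'$. They are therefore independent of $(Z_i,X_i,T_i)_{i\le n'}$. By (S2), they determine $\mathcal O(\omega,h[1])$ and the attached curves outside this set.

Set aside the indices $i>n'$ and those with $X_i\in\mathcal O(\omega,h[1])$. By (\ref{exc}) and (S1), their number is $o_\P(\eta k)$. The attached curves of later stages lie in $\mathcal O(\omega,h[1])$, and those of stage $l$ do not. The attached curves of earlier stages are farther than $h[1]$. So the remaining curves within distance $h[1]$ are attached to $\omega$ and are of two kinds:
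\begin{itemize}
\item ordinary curves of height at most $h[-1]$, which have probability $(1-\eta+o(1))\phi(h)$;
\item curves of stage $l$, which have probability $2\eta\phi(h)$ and a probe uniform in $A_l$.
\end{itemize}
The kind of $X_i$ depends only on $Z_i$, and $U_i$ is uniform and independent of $Z_i$.

Define the \emph{ideal distance} of such a curve as $u^-$ if $U_i\le1/2$, and $u^+$ otherwise. By (\ref{dist}) and (\ref{rule}), this is its true distance to $X_{n+1}$, unless a later attached curve of stage $l$ in the sample has the same probe. The number of exceptions is thus at most $M+n_{l-1}$, where $M$ counts the pairs $i<i'\le n'$ of the second kind with equal probes. By (S2),
\[
\E M\le\frac{(2\eta k)^2}{2m_l}\le2\xi^2\eta k .
\]
Hence $M\le\xi\eta k$ with probability at least $1-2\xi$. We work on this event.

Consider rule (D) and a non-random $v\in(0,1)$, which may depend on $l$. Computed over the two kinds and with ideal distances, the sums
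\[
\sum_i\Delta_i\qquad\text{and}\qquad\sum_i\Delta_i(\1\{U_i\le v\}-v)
\]
have i.i.d.\ terms and variance $O(k)$. Their fluctuations are $o_\P(\eta k)$ by (S1). Since $\phi(sh)=o(\phi(h))$ for every $s<1$, the mean of the first sum is $K(1)k(1+o(1))$. In the second sum the ordinary curves have mean zero, and
\[
\E\big[\1\{U_i\le1/2\}(\1\{U_i\le v\}-v)\big]=\tfrac12\min(v,1-v).
\]
So its mean is $K(1)\eta k(\min(v,1-v)+o(1))$. The true sums differ from these by at most $K(0)\xi\eta k+o_\P(\eta k)$. For small $\xi$ it follows that $\max W_i=O_\P(1/k)$ and
\begin{equation}\label{Fn}
F_n\big(F_0^{-1}(v)\mid X_{n+1}\big)\ge v+\eta\big(\min(v,1-v)-C\xi-o_\P(1)\big),
\end{equation}
where $C$ depends only on $K$.

Now let $\eta$ be constant and use rule (N). Since $R_l\to\infty$, the number of ideal distances at most $h[s]$ is $(1+s\eta)k+o_\P(k)$. The true number differs from it by at most $\xi\eta k+o_\P(k)$. Hence $h[-2\xi]<h_K\le h[2\xi]$ outside an event of probability $o(1)$, and at most $6\xi\eta k+o_\P(k)$ curves lie between these two radii. For the closer curves, replacing $h$ by $h_K$ changes $\Delta_i$ by $o(1)$, uniformly. So (\ref{Fn}) and the bound on the weights still hold, with a larger $C$.

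Finally, apply Lemma \ref{cens} at $t=F_0^{-1}(v_l)$, with $\tau$ in the interval carrying $F_0$ and above the supremum of these points. Use (\ref{Fn}) with $v=F_0(t-\rho_n)=v_l-O(\rho_n)$. By (S1) the additional errors are $o_\P(\eta)$. The lemma follows once $\Lambda$ is so large that $(C+2)\xi<\eps/2$.
\end{proof}

\end{document}
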